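# Bayesian clustering beyond mean-field theory: sharp Gaussian partition inequalities and the number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum a posteriori (MAP) clustering of $N$ points into any number $K\le N$ of Gaussian clusters. The dimension is fixed, $N\to\infty$, and the prior on allocations is uniform or has weights of bounded ratio. For every data density with finite variance and entropy, a diverging number of clusters costs at least $\kappa=\frac12\log(\pi e/6)$ nats per point. The inferred number of clusters therefore stays bounded whenever some partition costs less, even if the model is wrong. The constant is optimal in every dimension.

We also prove two sharp, dimension-free inequalities for Gaussian measure. Among sets of given measure, the symmetric slab is closest to a Gaussian in relative entropy. Among partitions into two cells, half-spaces minimise the mean log-determinant of the cell covariances. For well separated Gaussian populations, these results give the ground state entropy in the regime where mean-field theory fails. They also show that MAP clustering recovers the number of populations if these are sufficiently separated, sufficiently close to Gaussian, and have weights compatible with the prior. For the uniform prior we find the sharp condition on the weights.

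## I. Introduction

Counting the categories in a dataset is often the main purpose of clustering. Bayesian inference offers a principled way to count, but its guarantees are fragile. The posterior number of mixture components is consistent when the component distributions are exactly right [1]. Under mild conditions it diverges when they are even slightly wrong [2], and Dirichlet process mixtures can fail with no misspecification at all [3]. One remedy replaces the posterior by a coarsened version [4].

Mozeika and Coolen [5] considered a different estimator, the jointly most probable partition and number of clusters in a stochastic partition model [6]. They interpreted the negative log-likelihood as an entropy $\hat F_N$, and proposed minimising $\hat F_N+\log K$. Their mean-field theory describes the simulations when $K$ does not exceed the true number $L$ of populations. For $K>L$ it fails, because the minimum over partitions does not commute with the limit $N\to\infty$. This is the regime which decides whether the method can count, and they left it open. Their later replica calculation [7] gives self-consistent equations, which are solved numerically.

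Earlier rigorous work treats related criteria with fixed or bounded $K$ [8, 9], with known cluster covariances [10], or on a prescribed partition of space [11]. The entropy also underlies cross-entropy clustering [12], and balanced splittings are studied in [13]. To our knowledge, none of these results controls the optimum over all partitions and all $K\le N$ when the covariances are unknown.

In this paper we obtain such control. Three questions are involved: the cost of very many clusters, the gain from splitting one Gaussian, and the competition of several populations for clusters. The first is answered by a constant known as the high-resolution loss of scalar quantisation [14]. Here it turns out to be a universal lower bound in every dimension. The second leads to new inequalities of isoperimetric type. The third reduces to the second when the populations are well separated.

## II. Model of data and Bayesian clustering

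Let $\mathbf X=\{x_1,\dots,x_N\}$ be sampled independently from a density $q$ on $\mathbb R^d$, where $d$ is fixed and $\int q\,(|x|^2+|\log q|)<\infty$. We write $H$ for entropy and $D$ for Kullback–Leibler divergence.

As in [5], an allocation $\mathbf c$ is a map $i\mapsto c_i$ from $[N]$ onto the labels $[K]$. Clusters are modelled as Gaussians with independent parameters $\theta=(m,\Lambda)$, the mean and the precision matrix. Thus

$$\hat F_N(\mathbf c,\mathbf X)=-\frac1N\sum_{\mu=1}^K\log\Big\langle\prod_{i:\,c_i=\mu}\mathcal N(x_i|\theta)\Big\rangle_\theta .$$

We assume that the prior on $\theta$ has full support, and that $\langle e^{a_0\mathrm{Tr}\Lambda}\rangle_\theta<\infty$ for some $a_0>0$. The conjugate normal–Wishart prior is an example.

Fix $R\ge1$, and let $\mathcal W_K$ be the set of probability vectors with $\max_\mu w_\mu\le R\min_\mu w_\mu$. We take

$$p(\mathbf c|K)\propto\int\pi_K(dw)\prod_{i=1}^N w_{c_i},$$

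where $\pi_K$ is any probability measure with support $\mathcal W_K$. The case $R=1$ is the uniform prior of [5]. With $p(K)=1/N$, the MAP estimator $(\hat{\mathbf c},\hat K)$ minimises the total entropy

$$\hat{\mathcal H}_N(\mathbf c,K)=\hat F_N(\mathbf c,\mathbf X)-N^{-1}\log p(\mathbf c|K)$$

over all $K\le N$ and all $\mathbf c$.

A *model* of size $K$ consists of weights $w\in\mathcal W_K$ and Gaussian densities $\mathcal N_1,\dots,\mathcal N_K$. We define

$$Y_\mu=\log\frac{q}{w_\mu\mathcal N_\mu},\qquad Y=\min_\mu Y_\mu,\qquad C_K=\inf_{\text{models}}\mathbb E_qY. \tag{1}$$

We call $C_K$ the *cost* of $K$ clusters. If the cell on which $Y=Y_\mu$ has mass $\alpha_\mu$ and conditional density $Q_\mu$, then

$$\mathbb E_qY=\sum_\mu\alpha_\mu D(Q_\mu\|\mathcal N_\mu)+D(\alpha\|w).$$

For $R=1$, the ground state entropy is

$$F_K:=H(q)+C_K-\log K=\inf\sum_\mu\frac{\alpha_\mu}2\log\big((2\pi e)^d|\Sigma_\mu|\big).$$

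The infimum is over partitions of $\mathbb R^d$ into at most $K$ cells, and $\Sigma_\mu$ is the covariance of $Q_\mu$.

## III. Analysis of Bayesian clustering beyond mean field

### A. Arbitrary data

Put $\kappa=\frac12\log(\pi e/6)=0.17648\ldots$

**Theorem 1.** *In the setting of Section II:*

*(a) Almost surely, $\min_{\mathbf c}\hat{\mathcal H}_N(\mathbf c,K)\to H(q)+C_K$ for each fixed $K$.*

*(b) $\liminf_{K\to\infty}C_K\ge\kappa$. If $C_K<\kappa$ for some $K$, then the set of minimisers of $C_K$ is finite and nonempty. Almost surely it contains $\hat K$ for all large $N$.*

*(c) If $d=1$, then $C_K\to\kappa$, and $\hat K\to\infty$ almost surely if all $C_K>\kappa$. In every dimension there is a density with $\inf_KC_K=\kappa$ for which $\hat K\to\infty$ almost surely.*

The proof is in Appendices A and B. Part (b) does not require $q$ to be a mixture. The joint mode thus tolerates a definite amount of misspecification, unlike the marginal posterior studied in [2].

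### B. Splitting one Gaussian

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and $\varphi_A$ its conditional density on a set $A$. The largest entropy gain from cutting it into at most $K$ cells is

$$G_d(K)=\sup\Big\{-\frac12\sum_\mu\alpha_\mu\log|\Sigma_\mu|\Big\}.$$

Let $v(\alpha)$ be the variance of a standard normal variable conditioned on the symmetric interval of mass $\alpha$. Put

$$\lambda(y)=y-1-\log y,\qquad\delta(\alpha)=-\log\alpha-\tfrac12\lambda(v(\alpha)).$$

**Theorem 2.** *In every dimension $d$:*

*(a) For each set $A$ of Gaussian measure $\alpha>0$ and each Gaussian density $\mathcal N$,*

$$D(\varphi_A\|\mathcal N)\ge\delta(\alpha)\ge\kappa-0.21\,\alpha^2 .$$

*The first inequality is an equality for a symmetric slab and the Gaussian with the same mean and covariance.*

*(b) $G_d(K)=G_{K-1}(K)$ whenever $d\ge K-1\ge1$.*

*(c) $G_d(2)=\frac12\log\frac{\pi}{\pi-2}=0.50615\ldots$, attained by a hyperplane through the origin.*

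*(d) For $K\ge2$ we have $G_d(K)\le\log K-\kappa+0.21/K^2$. Moreover $G_d(K)-\log K\to-\kappa$ as $K\to\infty$, uniformly in $d$. For all $K\ge1$,*

$$e^{G_d(K)}\le1+\sqrt{\frac6{\pi e}}\,(K-1), \tag{2}$$

*and the constant in (2) is optimal.*

The proof is in Appendix C.

### C. Separated populations

Now let $q=\sum_{\nu=1}^L\gamma_\nu q_\nu$ with all $\gamma_\nu>0$. Let $g_\nu$ be the Gaussian with the mean and covariance of $q_\nu$, and put $\bar H=\sum_\nu\gamma_\nu H(g_\nu)$. We call the mixture *$\eta$-regular* if

$$D(q_\nu\|g_\nu)\le\eta\quad\text{for all }\nu,\qquad\int\sqrt{g_\nu g_{\nu'}}\le\eta\quad\text{for all }\nu\ne\nu'.$$

Populations may be separated by their means or by their covariances. The symbol $o_\eta(1)$ denotes a term which vanishes as $\eta\to0$ at fixed $\gamma$ and $R$, uniformly in $d$, $K$ and the $q_\nu$.

**Theorem 3.** *Let $R=1$ and $K\ge L$. For $\eta$-regular mixtures,*

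$$F_K\ge\bar H-\max_{\substack{k_1+\dots+k_L=K\\k_\nu\ge1}}\ \sum_\nu\gamma_\nu G_d(k_\nu)-o_\eta(1).$$

*If the $q_\nu$ are Gaussian, equality holds up to $o_\eta(1)$. If in addition $\gamma_\nu=1/L$ and $L\le K\le2L$, then*

$$F_K=\bar H-\frac{K-L}{2L}\log\frac\pi{\pi-2}+o_\eta(1). \tag{3}$$

Whether the penalty $\log K$ outweighs these gains is decided by

$$\Gamma_d(\gamma)=\sup_{k\ne(1,\dots,1)}\Big\{\sum_\nu\gamma_\nu G_d(k_\nu)-\log\frac{k_1+\dots+k_L}{L}\Big\},$$

where the $k_\nu$ are positive integers.

**Theorem 4.** *Fix $\gamma$, $R$ and $\epsilon>0$. Assume one of the following:*

*(i) $\max_\nu\gamma_\nu\le R\min_\nu\gamma_\nu$;*

*(ii) $R=1$ and $\Gamma_d(\gamma)<0$. The latter holds in every dimension if*

$$L\max_\nu\gamma_\nu<\sqrt{\pi e/6}=1.193\ldots \tag{4}$$

*Then there is $\eta_0>0$ such that for every $\eta_0$-regular mixture, almost surely for all large $N$, we have $\hat K=L$ and $\hat{\mathbf c}$ misallocates at most $\epsilon N$ points after relabelling. Under (i) or (4), $\eta_0$ is independent of $d$.*

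*Conversely, let $R=1$ and $\Gamma_d(\gamma)>0$. For every $\eta$-regular Gaussian mixture with $\eta$ small enough, almost surely $\hat K\ne L$ for all large $N$. The constant in (4) cannot be replaced by a larger one valid for all $L$.*

Both theorems are proved in Appendix D.

## IV. Comparison with numerical experiments

We report no new simulations. The main experiment of [5] has eight well separated Gaussian populations of equal size. For $K>8$ the measured ground state falls increasingly far below the mean-field bound $\bar H$, while $\hat F_N+\log K$ is smallest at $K=8$. Equation (3) accounts for both observations. In the separated limit, each extra cluster up to $K=16$ bisects one population and lowers the entropy by $0.0633$. The total then exceeds its value at $K=8$ by $0.055$ at $K=9$, and by $0.187$ at $K=16$.

A second experiment uses two equally weighted unit-covariance Gaussians at distance $\Delta$. Here Theorem 1(b) applies for every $\Delta$. Indeed, let $h$ be the entropy of the population label given $x$. The Bhattacharyya bound gives $h\le e^{-\Delta^2/8}\log2$, and

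$$C_2\le h,\qquad C_1=\tfrac12\log(1+\Delta^2/4)-\log2+h .$$

By data processing, $C_1$ increases with $\Delta$. Using $C_1$ for $\Delta\le2\sqrt3$ and $C_2$ otherwise, we get $\min(C_1,C_2)\le e^{-3/2}\log2<\kappa$. Hence $\hat K$ stays bounded at every separation.

## V. Summary

MAP clustering with bounded weight ratios counts well separated populations correctly, with no upper bound on $K$ and with a tolerance for misspecification. One constant, $\frac12\log(\pi e/6)$, controls both the cost of many clusters and the imbalance which the uniform prior can withstand.

Several questions remain. Our threshold $\eta_0$ is not explicit, and our results concern the global optimum rather than the greedy algorithm of [5]. We do not treat finite $N/d$. For $K\ge3$ we have bounds on $G_d(K)$ but no exact value. We expect parallel slabs to be optimal for all $K$, but have not proved this.

## Appendix A: Cost of many clusters

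Write $y_\pm=\max(\pm y,0)$ and $C_K^T=\inf\mathbb E_q[Y\wedge T]$. Since $e^{-Y}\le\sum_\mu w_\mu\mathcal N_\mu/q$, every model satisfies

$$\mathbb E_qe^{-Y}\le1,\qquad\mathbb E_q(Y+T)_-\le e^{-T},\qquad\mathbb E_q[Y_-1_\Omega]\le q(\Omega)^{1/2}. \tag{A1}$$

**Lemma 1.** *(i) For $T\ge\tau:=1+\kappa$, we have $\liminf_KC_K^T\ge\kappa$. (ii) For fixed $K$, $C_K^T\uparrow C_K$ as $T\to\infty$, and the infimum in (1) is attained.*

*Proof.* (i) Let $\omega(y)=y_+e^{-y}$, a bounded 1-Lipschitz function. We have $Y\wedge\tau\ge\tau-\sum_\mu(\tau-Y_\mu)_+$. Hence, for $\Omega\subset\{q>0\}$,

$$\mathbb E_q[(Y\wedge\tau)1_\Omega]\ge\tau q(\Omega)-e^\tau\sum_\mu w_\mu\int_\Omega\mathcal N_\mu\,\omega(\tau-Y_\mu). \tag{A2}$$

The function $\omega$ is the Gamma density of shape $2$. If $z$ is standard normal, $z^2/2$ is Gamma of shape $1/2$. So $\mathbb E\,\omega(y-z^2/2)$ is the Gamma density of shape $5/2$, whose unique maximum is at $y=3/2$:

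$$\max_y\mathbb E\,\omega(y-z^2/2)=\sqrt{6/\pi}\,e^{-3/2}=e^{-\tau}. \tag{A3}$$

By Lusin's theorem, choose a bounded uniformly continuous $u$ such that $\Omega=\{|\log q-u|\le\epsilon\}$ has $q(\Omega)\ge1-\epsilon$. Each integral in (A2) is then at most

$$\epsilon+\int\mathcal N_\mu\,\omega(\tau+\log w_\mu+\log\mathcal N_\mu-u).$$

Since $w_\mu\le R/K$, this integrand vanishes unless $\sup\mathcal N_\mu\ge e^{\inf u-\tau}K/R$. In that case $\mathcal N_\mu$ has a principal direction with standard deviation $O(K^{-1/d})$.

Condition on the other principal coordinates. Then $\log\mathcal N_\mu$ is a constant minus $z^2/2$, and $u$ is constant up to an error which tends to zero in probability, uniformly over models. By (A3), each integral in (A2) is at most $e^{-\tau}+\epsilon+o(1)$. Together with (A1), this gives

$$C_K^\tau\ge\tau(1-\epsilon)-1-e^\tau\epsilon-\sqrt\epsilon-o(1).$$

Let $K\to\infty$ and then $\epsilon\to0$.

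(ii) Take asymptotically optimal models for truncation levels $T_n\to\infty$, allowing $T_n=\infty$. Along a subsequence the weights converge, and each Gaussian either converges or leaves every compact set of parameters.

A Gaussian of the second kind tends to zero in $q$-probability. Indeed, if its smallest standard deviation $s$ tends to zero, each of its positive superlevel sets lies in a slab of width $O(s\sqrt{\log(1/s)})$. If $s$ stays bounded below, it tends to zero pointwise.

Thus $Y\wedge T_n$ converges in probability to the minimum $Y^\infty$ over the surviving components, with $Y^\infty=\infty$ if there are none. The negative parts are uniformly integrable by (A1), so Fatou's lemma applies. Replacing the lost components by arbitrary Gaussians gives a model with $Y\le Y^\infty$. Both claims follow. ∎

**Lemma 2.** *If $d=1$, then $\limsup_KC_K\le\kappa$.*

*Proof.* Divide the line into bins of width $h$ and masses $f_j$. The sum $\sum_jf_j\log(h/f_j)$ is finite and tends to $H(q)$ as $h\to0$ [15].

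Cut bin $j$ into $n_j=\lfloor(K-1)f_j\rfloor$ equal intervals. For each interval, use the Gaussian with the mean and variance of the uniform distribution on it. Let the remaining components be standard Gaussians, and use equal weights. On a bin with $n_j\ge1$,

$$-\log\max_\mu(\mathcal N_\mu/K)\le\log(Kh/n_j)+\tfrac12\log(\pi/6)+\tfrac12z(x)^2 .$$

Here $z$ is a sawtooth of period $h/n_j$, with range $[-\sqrt3,\sqrt3]$ and mean square $1$. As $K\to\infty$, the integral of the right side against $q$ over this bin tends to $f_j[\log(h/f_j)+\kappa]$.

If $n_j\ge1$ then $K/n_j\le4/f_j$, and if $n_j=0$ then $K\le2/f_j$. In both cases the left side is at most $\log(1/f_j)+x^2/2+O(1)$, which is integrable. We may therefore sum over bins in the limit, and then let $h\to0$. ∎

**An extremal density.** Let $x_1$ be exponential with mean one, and let the other coordinates be independent standard normals. Lemma 2, applied with product Gaussians, gives $\limsup C_K\le\kappa$.

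On each line in the direction $x_1$, and for $x_1>0$, we have $-Y_\mu=\text{const}-(z-s)^2/2$. Here $z$ is standard normal under $\mathcal N_\mu$, and $s>0$ is the conditional standard deviation. The noncentral chi-square variable $(z-s)^2$ is distributed as $z^2$ plus an independent nondegenerate variable. So (A3) gives $\mathbb E\,\omega(y-(z-s)^2/2)<e^{-\tau}$ for all $y$. By (A2), every model has $\mathbb E_qY>\kappa$. By Lemma 1(ii), $C_K>\kappa$ for every $K$.

## Appendix B: Asymptotics of the MAP estimator

**Upper bound.** Fix $K$ and an optimal model. Put the first $K$ points in distinct clusters, and allocate each other point to a component minimising $Y_\mu$. Restrict the prior integrals to neighbourhoods on which each $\log(w_\mu\mathcal N_\mu)$ changes by at most $\epsilon(1+|x|^2)$. These have positive prior mass. The law of large numbers, followed by $\epsilon\to0$, gives

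$$\limsup_N\min_{\mathbf c}\hat{\mathcal H}_N(\mathbf c,K)\le H(q)+C_K. \tag{B1}$$

**Fitted models.** For a cluster of $M$ points,

$$\Big\langle\prod_i\mathcal N(x_i|\theta)\Big\rangle_\theta\le\langle e^{a_0\mathrm{Tr}\Lambda}\rangle_\theta\,\max_\theta\Big[e^{-a_0\mathrm{Tr}\Lambda}\prod_i\mathcal N(x_i|\theta)\Big].$$

The maximiser has the empirical mean, and the empirical covariance plus $2a_0I/M$. Call it the fitted Gaussian $\hat{\mathcal N}_\mu$. Its density is at most $(M/4\pi a_0)^{d/2}$.

The normalising constant of $p(\mathbf c|K)$ is the probability that all labels occur. This is at least $K!(RK)^{-K}\ge(eR)^{-K}$. Taking $w\in\mathcal W_K$ to maximise $\prod_iw_{c_i}$, we obtain a *fitted model* with

$$\hat{\mathcal H}_N(\mathbf c,K)\ge-\frac1N\sum_i\log\big(w_{c_i}\hat{\mathcal N}_{c_i}(x_i)\big)-O(K/N). \tag{B2}$$

Almost surely $\max_{i\le N}|x_i|\le N$ for large $N$. All fitted Gaussians then lie in

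$$\Theta_N=\{|m|\le N,\ \ (2a_0/N)I\preceq\Lambda^{-1}\preceq(N^2+2a_0)I\}.$$

**A uniform estimate.** Let $K_N=N/\log^{3/2}N$, and fix $T\ge0$. We claim that almost surely

$$\frac1N\sum_iY(x_i)\wedge T\ge\mathbb E_q[Y\wedge T]-o(1), \tag{B3}$$

uniformly over models of size $K\le K_N$ with parameters in $\Theta_N$.

By (A1), $\mathbb E_qe^{|Y\wedge T|}\le1+e^T$. For a single model, Bernstein's inequality therefore bounds the probability of a deviation $\epsilon$ by $e^{-c(\epsilon,T)N}$. On $\Theta_N$, the parameter derivatives of $\log\mathcal N(x|\theta)$ are at most $N^{O(1)}(1+|x|^2)$, and $w_\mu\ge1/(RN)$. So a net of $N^{O(K_N)}=e^{o(N)}$ models approximates every $Y$ to within $(1+|x|^2)/N$. A union bound and the Borel–Cantelli lemma prove the claim.

From (B2) and (B3), uniformly for $K\le K_N$,

$$\min_{\mathbf c}\hat{\mathcal H}_N(\mathbf c,K)\ge H(q)+C_K^T-o(1). \tag{B4}$$

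**Larger $K$.** Let $K>K_N$ and $K'=\lceil N/\log^2N\rceil$. At most $K'$ clusters contain $\log^2N$ points or more. Complete their fitted Gaussians to an equal-weight model of size $K'$, and let $Y$ refer to that model. The fitted densities of the smaller clusters are at most $K'$ for large $N$. So every point satisfies

$$\log\hat{\mathcal N}_{c_i}(x_i)\le\log K'+|\log q(x_i)|+Y_-(x_i).$$

The last two terms have bounded empirical mean, by the law of large numbers and (B3) with $T=0$. Since $w_\mu\le R/K$, (B2) gives $\hat{\mathcal H}_N\ge\log(K/K')-O(1)$. This tends to infinity, so such $K$ are eventually never selected.

**Proof of Theorem 1.** Part (a) follows from (B1), (B4) and Lemma 1(ii).

For (b), Lemma 1(i) gives the limit inferior and shows that $C^*=\min_KC_K<\kappa$ is attained. Choose $K_0$ such that $C_K^\tau\ge(C^*+\kappa)/2$ for $K>K_0$. By (B1), (B4) and the preceding paragraph, eventually $\hat K\le K_0$. Now apply (a) to these finitely many values.

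For (c), the limit follows from Lemmas 1 and 2. If $\inf_KC_K$ is not attained, then by (a) each fixed $K$ is eventually beaten by another, so $\hat K\to\infty$. This applies in $d=1$ when all $C_K>\kappa$, and in every dimension to the extremal density above. ∎

## Appendix C: Proofs of the Gaussian inequalities

Here $\mathbb E$ is the standard Gaussian average, and $\phi$ is the one-dimensional density. For $f:\mathbb R^d\to[0,1]$, put $\alpha(f)=\mathbb Ef$. Let $m,\Sigma$ be the mean and covariance of $f\varphi/\alpha$, and define

$$J(f)=\sup_{\mathcal N}\mathbb E\Big[f\log\frac{\mathcal N}\varphi\Big]=\frac\alpha2\big(|m|^2+\mathrm{Tr}\Sigma-d-\log|\Sigma|\big),\qquad J(0)=0 .$$

The supremum is attained by matching moments. Jensen's inequality gives $0\le J\le-\alpha\log\alpha$. Hence $J$ is continuous in the weak-* topology, and the maxima below exist. Also,

$$G_d(K)=\max_{\sum f_\mu=1}\sum_\mu J(f_\mu)=\max_{\mathcal N_1,\dots,\mathcal N_K}\mathbb E\max_\mu\log\frac{\mathcal N_\mu}{\varphi}.$$

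Adding unused coordinates leaves $J$ unchanged.

### 1. Reduction of dimension

The next argument is an infinitesimal form of Eldan's stochastic localisation [16]. Steering a localisation so as to preserve constraints is an idea used in [17].

**Lemma 3.** *Let $K\ge2$ and $b_\mu,M\ge0$. For $f=(f_1,\dots,f_K)$ with $f_\mu\ge0$ and $\sum f_\mu=1$, put*

$$\Phi(f)=\sum_\mu b_\mu J(f_\mu)-M(\alpha(f_1)-\alpha_0)^2 .$$

*The supremum of $\Phi$ in any dimension is at most its supremum in dimension $K-1$.*

*Proof.* By approximation, assume that the $f_\mu$ are continuous and bounded away from zero. Fix $\epsilon>0$. Choose a vector $n$ and a matrix $B$ maximising

$$\Phi\big(f(n+B\,\cdot)\big)-\epsilon\big(|n|^2+2\|B\|_F^2\big). \tag{C1}$$

A maximiser exists because the first term is bounded and continuous. Write $h=f(n+B\,\cdot)$. Then $\Phi(h)\ge\Phi(f)-2\epsilon d$, so it suffices to prove $\operatorname{rank}B\le K-1$.

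Suppose not. The $K$ vectors $\mathbb E[zh_\mu(z)]$ sum to zero. So there is a unit vector $u$, orthogonal to all of them, with $Bu\ne0$. For small $t>0$, write

$$z=\sqrt t\,yu+Pz',\qquad P=I-(1-\sqrt{1-t})\,uu^T,$$

with $y\in\mathbb R$ and $z'\in\mathbb R^d$ independent standard Gaussians. Then $z$ is standard Gaussian. Put $h^y(z')=h(z)$. This corresponds to the parameters $(n+\sqrt t\,yBu,\,BP)$. Their average penalty in (C1) is smaller than before by exactly $\epsilon t|Bu|^2$.

Let $\mathcal N$ match the moments of $h_\mu$. Apply the kernel $y|z\sim\mathcal N(\sqrt t\,u\cdot z,1-t)$ to both $\mathcal N$ and $\varphi$. Bayes' formula gives

$$\log\frac{\mathcal N(z)}{\varphi(z)}=\log\frac{\mathcal N(z|y)}{\varphi(z|y)}+\log\frac{\tilde{\mathcal N}(y)}{\phi(y)},$$

where $\tilde{\mathcal N}$ is a centred Gaussian of variance $1+O(t)$.

Multiply by $h_\mu(z)$ and average. Since $\mathcal N(\cdot|y)$ is Gaussian, the first term contributes at most $\mathbb E_yJ(h^y_\mu)$. Under the weight $h_\mu$, the variable $y$ has the same first two moments as $\tilde{\mathcal N}$. So the second term contributes $\alpha(h_\mu)D(\tilde{\mathcal N}\|\phi)=O(t^2)$.

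Finally, $\alpha(h_1^y)$ has mean $\alpha(h_1)$. Its $j$th Hermite coefficient in $y$ carries a factor $t^{j/2}$, and the first coefficient vanishes by the choice of $u$. Its variance is therefore at most $t^2$.

Altogether, $\mathbb E_y\Phi(h^y)\ge\Phi(h)-O(t^2)$. For small $t$, the average of (C1) over the new parameters exceeds its maximum, a contradiction. ∎

Taking $b_\mu=1$ and $M=0$ proves Theorem 2(b).

### 2. Slabs

Let $j_d(\alpha)$ be the maximum of $J(f)$ subject to $\alpha(f)=\alpha$. Apply Lemma 3 with $K=2$, $b=(1,0)$ and $M\to\infty$. By weak-* compactness, $j_d=j_1$ for every $d$.

Fix $0<\alpha<1$ and a one-dimensional maximiser $f$, with mean $m$ and variance $v$. Let $\ell=\log(\mathcal N(m,v)/\phi)$. This is nonconstant because $j_1(\alpha)>0$. Since $f$ maximises $\mathbb E[f\ell]$ at given mass, it is the indicator of a set $A=\{\ell\ge t\}$. There are three cases.

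*The case $v=1$.* Then $A$ is a half-line. This is impossible, since a half-line has conditional variance less than one.

*The case $v>1$.* Then $\ell=\frac b2(x-c)^2+\text{const}$ with $b>0$, and $A=\{|x-c|\ge r\}$. We test stability in an extra dimension, in the spirit of second-variation arguments for Gaussian isoperimetry such as [18].

Put $S(s)=\mathbb E(\ell-s)_+$. Then $j_1(\alpha)=\min_s[\alpha s+S(s)]$, attained at $s=t$. On the plane, $\ell(x)+\epsilon y-\epsilon^2/2$ is again a Gaussian log-likelihood ratio. Hence

$$j_2(\alpha)\ge\min_s\big[\alpha s+\mathbb E\,S(s-\epsilon y)\big]-\frac{\alpha\epsilon^2}2=j_1(\alpha)+\frac{\epsilon^2}2\big(S''(t)-\alpha\big)+o(\epsilon^2).$$

Since $j_2=j_1$, we must have $S''(t)\le\alpha$. On the other hand, integration by parts and the identity $b(x-c)=x-(x-m)/v$ give

$$br^2S''(t)=r[\phi(c-r)+\phi(c+r)]=\int_A[x(x-c)-1]\phi=b\int_A(x-c)^2\phi>b r^2\alpha .$$

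This is a contradiction.

*The case $v<1$.* Then $A=[c-r,c+r]$, and $\ell'(c)=0$ reads $c-m=cv$. Suppose $c\ne0$, say $c>0$. Put $Z(c)=\log\int_{-r}^re^{cy-y^2/2}dy$. The condition becomes $Z'(c)=cZ''(c)$.

We show that $Z'''<0$ on $(0,\infty)$, which is a case of the GHS inequality [19]. Let $p$ be the density proportional to $e^{cy-y^2/2}$ on $[-r,r]$. Its mean $\bar y$ lies in $(0,c)$. The difference $\rho(s)=p(\bar y+s)-p(\bar y-s)$ is positive for $0<s<s_0=r-\bar y$ and nonpositive for $s>s_0$. Since $\int_0^\infty s\rho=0$,

$$Z'''(c)=\int_0^\infty s(s^2-s_0^2)\rho(s)\,ds<0 .$$

As $Z'(0)=0$, it follows that $Z'(c)>cZ''(c)$, a contradiction. Thus $c=0$.

We have shown that $j_d(\alpha)=\frac\alpha2\lambda(v(\alpha))$. Since $\min_{\mathcal N}D(\varphi_A\|\mathcal N)=-\log\alpha-J(1_A)/\alpha$, this proves the sharp inequality in (a).

For the explicit bound we use Pólya's inequality [20],

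$$\Big(\int_{-x}^x\phi\Big)^2\le1-e^{-2x^2/\pi}. \tag{C2}$$

The symmetric interval of mass $s$ thus has squared half-width at least $\frac\pi2(s^2+s^4/2)$. Averaging over $s\in[0,\alpha]$ gives

$$v(\alpha)\ge\frac\pi6\alpha^2(1+0.3\alpha^2). \tag{C3}$$

Since $\lambda$ decreases on $(0,1]$,

$$\delta(\alpha)\ge\kappa+\tfrac12\log(1+0.3\alpha^2)-\tfrac\pi{12}\alpha^2(1+0.3\alpha^2)\ge\kappa-0.21\alpha^2 .$$

This completes (a). Note also that $\delta$ is continuous and positive on $(0,1)$, because a truncated Gaussian is not Gaussian.

### 3. Many cells

Put $\psi(\alpha)=-\alpha\log\alpha+0.21\alpha^3$, so that $J(f)\le\psi(\alpha)-\kappa\alpha$. The derivative $\psi'$ is convex, decreases on $(0,\frac12]$, and satisfies $\psi'(1)<\psi'(\frac12)$. Hence $\psi$ lies below its tangent at any $\alpha_0\le\frac12$:

$$\psi(\alpha)\le\alpha_0-0.42\alpha_0^3+\psi'(\alpha_0)\,\alpha\qquad(0\le\alpha\le1). \tag{C4}$$

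Summing over cells with $\alpha_0=1/K$ gives $G_d(K)\le\log K-\kappa+0.21/K^2$. Lemma 2, applied to $\phi$ with $R=1$, gives $G_d(K)\ge G_1(K)\ge\log K-\kappa-o(1)$.

For $K\ge2$ we have $Ke^{0.21/K^2}\le K+0.11<K+e^\kappa-1$, which yields (2). The case $K=1$ is trivial, and $K\to\infty$ shows that the constant is optimal. This proves (d).

### 4. Two cells

By (b) we may take $d=1$. The cut at the origin has gain $G_0=-\frac12\log v_0>0.506$, where $v_0=1-2/\pi=0.36338\ldots$ Suppose that a maximiser has gain $G>G_0$.

Its cells are $A=\{\mathcal N_A>\mathcal N_B\}$ and the complement $B$, where $\mathcal N_A,\mathcal N_B$ match their means $m_A,m_B$ and variances $v_A\le v_B$. Write their masses as $\alpha=(1-a)/2$ and $\beta=(1+a)/2$. Define $t$ by $\int_t^\infty\phi=\alpha$, and put

$$V=\alpha v_A+\beta v_B,\qquad\varrho=v_B-v_A .$$

Then $1-V=(\alpha m_A)^2/(\alpha\beta)=\alpha\beta(m_A-m_B)^2$, and $|\alpha m_A|\le\phi(t)$. By (C2), $1-V\le\frac2\pi(1-a^2)^{\pi/2-1}$. Concavity of the power gives

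$$V\ge v_0(1+a^2). \tag{C5}$$

If $\varrho=0$, then $G=-\frac12\log V\le G_0$. So $\varrho>0$, and $A=[p,r]$ is a bounded interval. By reflection, assume that its midpoint $c$ is nonnegative.

*Step 1: $v_B<0.48$.* Suppose first that $v_B\ge1$. The symmetric interval has the least variance among sets of given mass, so $G\le-\frac\alpha2\log v(\alpha)$. By (C3), this is at most $-\alpha\log(0.72\alpha)$ for $\alpha\le0.4$, and at most $-\alpha\log(0.74\alpha)$ for $\alpha\ge0.4$. On these ranges both bounds are below $0.5$.

Suppose next that $0.48\le v_B<1$. We have $\beta m_B^2=\alpha(1-V)\le2\alpha/\pi$ and $\lambda(v_B)/2<0.107$. Therefore

$$G=J(1_A)+J(1_B)\le\psi(\alpha)-\kappa\alpha+\alpha/\pi+0.107\beta\le\psi(\alpha)+0.035\alpha+0.107 .$$

Use (C4) with $\alpha_0=0.43$, where $\psi'<-0.039$ and the intercept is below $0.397$. This gives $G<0.504$. Both cases contradict $G>G_0$.

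Thus $V\le v_B<0.48$. By (C5), $a^2<0.33$ and $|t|<0.8$. Also

$$\varrho=\frac{v_B-V}\alpha<\frac{2\,[0.48-v_0(1+a^2)]}{1-a}<0.26 .$$

The last inequality amounts to positivity of a quadratic in $a$ with negative discriminant.

*Step 2: the tail beyond $r$ is small.* At the midpoint, $(c-m_A)/v_A=(c-m_B)/v_B$. Since $\alpha m_A+\beta m_B=0$, it follows that

$$c\varrho=V(m_A-m_B)\ge2V\sqrt{1-V}\ge2v_0\sqrt{2/\pi}>0.579 .$$

So $c>2.2$. As $p\le t<0.8$, we get $r=2c-p>3.6$. Put $\zeta=\int_r^\infty x^2\phi\le(r+1/r)\phi(r)$. Using $c\le r$,

$$4\zeta/\varrho\le4(r^2+1)\phi(r)/0.579<0.06 .$$

*Step 3: the variances are close.* The moment identities give $\alpha\beta\varrho=\int_A(1-x^2)\phi+a(1-V)$. Since $p\le t$, we have $\int_Ax^2\phi\ge\frac12-\int_0^tx^2\phi-\zeta$. Consequently

$$(1-a^2)\varrho\le4\zeta+4\int_0^tx^2\phi+2a(1-2V).$$

If $a\le0$, the last two terms are nonpositive, which contradicts Step 2. So $a>0$. Since $\phi$ decreases on $[0,t]$, we have $\int_0^tx^2\phi\le at^2/6$. Also $t\le1.4a$, because $t<0.8$. Together with (C5), these give $(0.94-a^2)\varrho\le0.547a$. Hence

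$$\alpha\beta\varrho^2<0.14a^2,\qquad v_A=V-\beta\varrho\ge v_0(1+a^2)-0.13(1+a)>0.22 .$$

*Step 4.* Apply $-\log(1-y)\le y+y^2/(2\min\{1,1-y\})$ with $y=\beta\varrho/V$ and $y=-\alpha\varrho/V$. Then

$$2G+\log V=\alpha\log\frac V{v_A}+\beta\log\frac V{v_B}\le\frac{\alpha\beta\varrho^2}{2Vv_A}<\frac{v_0a^2}V\le1-\frac{v_0}V\le\log\frac V{v_0}.$$

Thus $G<G_0$, a contradiction. This proves (c). ∎

## Appendix D: Separated populations

We use the Carbery–Wright inequality [21]. There is an absolute constant $C$ such that, for any Gaussian measure in any dimension and any nonzero polynomial $P$ of degree at most two,

$$\Pr(|P|\le s)\le C\,(s/\|P\|_{L^2})^{1/2}. \tag{D1}$$

**Lemma 4.** *Let $q$ be Gaussian, and consider a model of size $k$.*

*(i) For $T\ge1$, we have $\mathbb E_q[Y\wedge T]\ge0$. If $k\ge2$, then $\mathbb E_q[Y\wedge T]\ge c(R)>0$.*

*(ii) If the weights are equal, then $\mathbb E_q[Y\wedge T]\ge\log k-G_d(k)-\epsilon$ for all $T\ge T_0(\epsilon)$, uniformly in $k$ and $d$.*

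*Proof.* By affine invariance, take $q=\varphi$. Let $\alpha_\mu$ be the mass of the part of cell $\mu$ where $Y<T$, and put $\alpha_*=1-\sum_\mu\alpha_\mu$. Theorem 2(a) gives

$$\mathbb E[Y\wedge T]\ge T\alpha_*+\sum_\mu\alpha_\mu\big[\log(\alpha_\mu/w_\mu)+\delta(\alpha_\mu)\big]. \tag{D2}$$

(i) We have $\alpha\log(\alpha/w)\ge\alpha-w+(\sqrt\alpha-\sqrt w)^2$. So the right side of (D2) is at least

$$\sum_\mu\big[\alpha_\mu\delta(\alpha_\mu)+(\sqrt{\alpha_\mu}-\sqrt{w_\mu})^2\big]\ge0 .$$

If $k\ge2$, then $w_\mu\le R/(R+1)$. Either $\alpha_\mu/w_\mu$ is bounded away from one, or $\alpha_\mu$ is comparable to $w_\mu$ and $\delta(\alpha_\mu)$ is bounded below. In both cases the summand is at least $c(R)w_\mu$.

(ii) For $k\ge2$, (D2) and (C4) give

$$\mathbb E[Y\wedge T]\ge\kappa-0.21/k^2+\alpha_*(T-1-\kappa).$$

By Theorem 2(d), this proves the claim for $T\ge2$ and $k\ge k_0(\epsilon)$.

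Now let $k<k_0$. If some $\|Y_\mu\|_{L^2}\le T^{1/4}$, then truncation lowers $\mathbb EY$ by at most $\mathbb E(Y_\mu-T)_+\le T^{-1/2}$, while $\mathbb EY\ge\log k-G_d(k)$.

Otherwise, (D1) gives $\Pr(|Y_\mu|\le T^{1/8})\le CT^{-1/16}$ for every $\mu$. By (A1), for large $T$ we then have $Y>T^{1/8}$ with probability at least $\frac12$. So $\mathbb E[Y\wedge T]\ge T^{1/8}/2-1\ge\log k_0$. ∎

The next lemma shows that each fitted component is useful to at most one population.

**Lemma 5.** *Fix $\gamma$ and $\epsilon>0$. Let $T$ be large enough, and then let $\eta$ be small enough, independently of $d$ and $K$. For every $\eta$-regular mixture and every model, $[K]$ splits into sets $S_1,\dots,S_L$, possibly empty, with the following properties.*

*(i) With probability at least $1-\epsilon$, a point from population $\nu$ has $Y_\mu>T+1$ for all $\mu\notin S_\nu$.*

*(ii) Either $\mathbb E_q[Y\wedge T]\ge1/\epsilon$, or all $S_\nu$ are nonempty and*

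$$\mathbb E_q[Y\wedge T]\ge D(\gamma\|W)+\sum_\nu\gamma_\nu\,\mathbb E_{g_\nu}\big[Y^{(\nu)}\wedge(T/2)\big]-\epsilon. \tag{D3}$$

*Here $W_\nu=\sum_{\mu\in S_\nu}w_\mu$, and $Y^{(\nu)}$ is the variable (1) for the density $g_\nu$ and the model $(w_\mu/W_\nu,\mathcal N_\mu)_{\mu\in S_\nu}$.*

*Proof.* Put $\xi=e^{-T}$, and fix $B_0>2C^2(T+2)\xi^{-5}$. Define the quadratic polynomials $Y_{\mu\nu}=\log(\gamma_\nu g_\nu/w_\mu\mathcal N_\mu)$ and the sets

$$\Omega_\nu=\big\{|\log(q/\gamma_\nu g_\nu)|\le\xi,\quad\gamma_\nu g_\nu\ge e^{B_0}\gamma_{\nu'}g_{\nu'}\text{ for all }\nu'\ne\nu\big\}.$$

By the inequalities of Pinsker and Markov, $g_\nu(\Omega_\nu^c)$ and $\|q_\nu-g_\nu\|_1$ are at most $\xi$ once $\eta$ is small.

Say that $\mu$ *serves* $\nu$ if $\mathcal N_\mu(\Omega_\nu\cap\{|Y_{\mu\nu}|\le T+2\})\ge\xi^2$. In that case (D1) gives

$$\|Y_{\mu\nu}\|_{L^2(\mathcal N_\mu)}\le C^2(T+2)\xi^{-4}.$$

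For $\nu'\ne\nu$ we have $Y_{\mu\nu}-Y_{\mu\nu'}\ge B_0$ on $\Omega_\nu$, so this difference has norm at least $B_0\xi$. By the choice of $B_0$, no $\mu$ serves two populations. Put each $\mu$ in the set $S_\nu$ of the population it serves, or in $S_1$ if it serves none.

Let $E_\nu$ be the part of $\Omega_\nu$ where $Y_{\mu\nu}\le T+2$ for some $\mu\notin S_\nu$. Use $\gamma_\nu g_\nu=w_\mu\mathcal N_\mu e^{Y_{\mu\nu}}$, and treat $|Y_{\mu\nu}|\le T+2$ and $Y_{\mu\nu}<-T-2$ separately. This gives

$$\gamma_\nu g_\nu(E_\nu)\le\sum_\mu w_\mu\big(e^{T+2}\xi^2+e^{-T-2}\big)\le9\xi .$$

Thus $\Omega_\nu\setminus E_\nu$ has mass $1-O(\xi)$ under both $g_\nu$ and $q_\nu$, with constants depending only on $\gamma$. On this set, $|Y_\mu-Y_{\mu\nu}|\le\xi$ for all $\mu$. This proves (i).

Now clip $Y$ to $[-T,T]$. By (A1), clipping from below changes its mean by at most $\xi$. Replace $q_\nu$ by $g_\nu$ and discard the exceptional sets, to obtain

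$$\mathbb E_q[Y\wedge T]\ge\sum_\nu\gamma_\nu\,\mathbb E_{g_\nu}\Big[T\wedge\min_{\mu\in S_\nu}Y_{\mu\nu}\Big]-O(T\xi).$$

The minimum equals $x_\nu+Y^{(\nu)}$, where $x_\nu=\log(\gamma_\nu/W_\nu)\ge\log\gamma_\nu$. Also $T\wedge(x+y)\ge x\wedge(T/2)+y\wedge(T/2)$. If all $x_\nu\le T/2$, this proves (D3). Otherwise, including when some $S_\nu$ is empty, Lemma 4(i) gives the lower bound $\frac T2\min_\nu\gamma_\nu-\log L-O(T\xi)$. For large $T$ this exceeds $1/\epsilon$. ∎

**Proof of Theorem 3.** We have $0\le H(g_\nu)-H(q_\nu)\le\eta$. By Fano's inequality, the entropy of the population label given $x$ is $o_\eta(1)$. Hence

$$H(q)=\bar H+H(\gamma)+o_\eta(1). \tag{D4}$$

For equal weights, $W_\nu=k_\nu/K$ with $k_\nu=|S_\nu|$. By Lemma 4(ii), the right side of (D3) is at least

$$\log K-H(\gamma)-\max_k\sum_\nu\gamma_\nu G_d(k_\nu)-2\epsilon .$$

This expression is bounded above uniformly in $K$ and $d$, as one sees from Theorem 2(d) by taking all $k_\nu\ge\lfloor K/L\rfloor$. For small $\epsilon$, it is therefore a lower bound in the first alternative of Lemma 5(ii) as well. Together with (D4), this proves the lower bound on $F_K$.

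For Gaussian populations, pool the optimal families of $k_\nu$ Gaussians for the individual $g_\nu$. This gives $F_K\le\bar H-\sum_\nu\gamma_\nu G_d(k_\nu)$.

Finally, Theorem 2(c,d) gives $G_d(k)\le(k-1)G_d(2)$ for all $k$, with equality for $k=1,2$. This yields (3). ∎

**Proof of Theorem 4.** Put $D^*=\min_{w\in\mathcal W_L}D(\gamma\|w)$. The model $(w_\nu,g_\nu)$ and (D4) give $C_L\le D^*+o_\eta(1)$. For $K<L$ some $S_\nu$ is empty, so $C_K\to\infty$ as $\eta\to0$.

Under (i), $D^*=0$. If $K>L$, some $S_\nu$ has at least two elements. Lemmas 4(i) and 5 then give $C_K\ge c(R)\min_\nu\gamma_\nu-o_\eta(1)$.

Under (ii), $D^*=\log L-H(\gamma)$. Theorem 3 gives $C_K\ge D^*-\Gamma_d(\gamma)-o_\eta(1)$ for all $K>L$. Moreover, taking $k_\nu=\lceil n\gamma_\nu\rceil$ with $n\to\infty$ and using Theorem 2(d),

$$\Gamma_d(\gamma)\ge\log L-H(\gamma)-\kappa. \tag{D5}$$

So $D^*<\kappa$.

In both cases, for small $\eta$, $L$ is the unique minimiser of $C_K$ and $C_L<\kappa$. Theorem 1(b) gives $\hat K=L$ for all large $N$.

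To control the allocation, apply Lemma 5 with a small $\epsilon'$ to the fitted model of $\hat{\mathbf c}$. Take $\eta$ small enough that $C_L\le D^*+\epsilon'$. By (B1) and (B2),

$$\frac1N\sum_iY_{\hat c_i}(x_i)\le D^*+\epsilon'+o(1).$$

By (B3), the first alternative of Lemma 5(ii) is then impossible. So each $S_\nu$ is a singleton, and (D3), Lemma 4(i) and (B3) give

$$\frac1N\sum_iY(x_i)\wedge T\ge D^*-\epsilon'-o(1).$$

Subtracting, the fraction of points with $Y_{\hat c_i}(x_i)>T+1$ is at most $2\epsilon'+o(1)$. Every other misallocated point lies in the exceptional event of Lemma 5(i). The sets $\{Y_\mu\le T+1\}$ are sublevel sets of functions in the finite-dimensional span of $\log q$ and the quadratics, so they form a VC class. By the uniform law of large numbers, these points make up a fraction at most $\epsilon'+o(1)$. It suffices to take $\epsilon'<\epsilon/3$.

Next assume (4). Put $b=e^{-\kappa}L\max_\nu\gamma_\nu<1$ and $n=L^{-1}\sum_\nu(k_\nu-1)\ge1/L$. By (2) and Jensen's inequality, $\sum_\nu\gamma_\nu G_d(k_\nu)\le\log(1+bn)$. Hence, in every dimension,

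$$\Gamma_d(\gamma)\le\sup_{n\ge1/L}\log\frac{1+bn}{1+n}=\log\frac{L+b}{L+1}<0 .$$

Conversely, let $\Gamma_d(\gamma)>0$, with Gaussian populations and small $\eta$. Theorem 3 gives $C_K<C_L$ for some fixed $K>L$. By Theorem 1(a), eventually $\hat K\ne L$.

Finally, choose integers with $L/L'$ just above $e^\kappa$. Give $L'$ populations weights close to $1/L'$, and the others weights close to zero. Then $L\max_\nu\gamma_\nu$ is as close to $e^\kappa$ as we wish, while (D5) gives $\Gamma_d(\gamma)>0$. So the constant in (4) is optimal. ∎
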